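# Fuzzy Basis Functions, Decision Trees, and Exponential Lower Bounds on the Number of Rules

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Wang and Mendel proved that Gaussian fuzzy systems are universal approximators by an argument in which adding two systems multiplies their numbers of rules. We show that this growth is in general unavoidable. Our bounds concern uniform approximation by systems with product inference, centroid defuzzification, and arbitrary membership functions. Take $k$ hyperplanes that meet inside the input domain and whose weight matrix has two disjoint nonsingular $k\times k$ blocks; the latter condition is generic when there are at least $2k$ inputs. If a fuzzy system approximates a function of the $k$ associated signs outside a sufficiently thin neighborhood of the hyperplanes, then it has at least as many rules as the smallest equally accurate decision tree has leaves. Consequently, for sufficiently large gain, the least number of rules approximating the average of the $k$ associated tanh neurons within $\epsilon<1$ is exactly $2^{\lceil(1-\epsilon)k\rceil}$, with no restriction on the consequents. The gain comes from Ramsey theory and is very large. For a network with $k$ neurons, $k^7$ inputs, and unit input weights, we prove that $2^{\Omega(k)}$ rules are needed if the consequents are at most $2^k$ in magnitude. With polynomial gain and unrestricted consequents, polynomially many rules suffice.**

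## I. Introduction

Wang and Mendel [1] wrote a fuzzy system as an expansion in fuzzy basis functions (FBF's) and deduced universal approximation from the Stone–Weierstrass theorem. Their key step represents the sum or product of systems with $K_1$ and $K_2$ rules by one system with $K_1K_2$ rules. They also observed that an FBF can resemble either a Gaussian or a sigmoid. From this they suggested that FBF expansions share the strengths of radial basis function networks and sigmoidal networks, and they proposed a rigorous study of the matter.

These two points lead to one question. A sigmoidal neuron is a two-rule system, so their construction turns a network of $k$ neurons into $2^k$ rules. Can a better choice of membership functions avoid this growth, at least when a large error is allowed?

Work on the equivalence of fuzzy systems and neural networks [2]–[4] provides translations between the models, including the $2^k$-rule base of Kolman and Margaliot [3]. The usual accounts of rule explosion [5], [6] count the rules in a complete grid. Neither line of work shows that the rules are necessary.

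The closest lower bound is due to Usami *et al.* [7]. They show that a softmax attention head needs $2^k$ atoms to reproduce a sum of $k$ coordinate sigmoids, either exactly on an open set or to a fixed tolerance on the whole space. Such a head is an FBF expansion whose Gaussians have a common width. With general membership functions their target takes only $2k$ rules, so that bound does not extend.

Lower bounds on sign rank [8] do apply to arbitrary membership functions, and Chattopadhyay and Mande [9] proved one for a threshold network with one hidden layer. Its output weights are exponentially large, so it concerns exponentially small relative errors. We know of no earlier superpolynomial bound for such networks that allows both arbitrary membership functions and an error equal to a fixed fraction of the total output weight.

Section II compares fuzzy systems with decision trees for targets determined by oblique hyperplanes. Section III derives exact rule counts at high gain and shows that the factor $K_1K_2$ is optimal in the worst case. Section IV treats unit weights and bounded consequents, and Section V gives conclusions. The theorems are proved in the Appendix.

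## II. Fuzzy Systems as Decision Trees

Throughout, $U\subset R^n$ is compact and errors are measured in the uniform norm.

*Definition 1:* An *FBF expansion* with $M$ rules is a function

$$f(x)=\frac{P(x)}{Q(x)}=\frac{\sum_{j=1}^M\theta_j\pi_j(x)}{\sum_{j=1}^M\pi_j(x)},\qquad \pi_j(x)=\prod_{d=1}^n\mu_d^j(x_d). \tag{1}$$

The *consequents* $\theta_j$ are real, the membership functions $\mu_d^j:R\to[0,1]$ are arbitrary, and $Q>0$ wherever $f$ is evaluated. The expansion is *Gaussian* if each $\mu_d^j$ is a Gaussian of height in $(0,1]$, as in [1].

For affine functions $\lambda_1,\dots,\lambda_M$, the ratio

$$\sum_{j=1}^M\theta_je^{\lambda_j(x)}\Big/\sum_{j=1}^Me^{\lambda_j(x)} \tag{2}$$

is a Gaussian expansion. To see this, multiply numerator and denominator by a small constant times $e^{-|x|^2/2}$ and complete the squares.

*Definition 2:* Affine functions $\ell_1,\dots,\ell_k$ are *oblique* in $U$ if they have a common zero in the interior of $U$ and their $k\times n$ weight matrix has two disjoint sets of $k$ linearly independent columns. We put

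$$U_\delta=\{x\in U:|\ell_i(x)|\ge\delta\text{ for all }i\}.$$

For $h:\{\pm1\}^k\to R$ and $x\in U_\delta$, we put $g_h(x)=h(\operatorname{sgn}\ell_1(x),\dots,\operatorname{sgn}\ell_k(x))$.

For example, if $n\ge2k$, then almost every choice of $k$ linear functions is oblique in $[-1,1]^n$.

*Definition 3:* A *decision tree* reads coordinates of $s\in\{\pm1\}^k$ adaptively and without repetition, and outputs the real label of the leaf it reaches. For $\epsilon\ge0$, let $L(h,\epsilon)$ be the least number of leaves of a tree whose output is always within $\epsilon$ of $h(s)$.

*Theorem 1:* Let $\ell_1,\dots,\ell_k$ be oblique in $U$.

(a) For every $h$ and $\epsilon\ge0$ there is $\delta>0$ such that every FBF expansion within $\epsilon$ of $g_h$ on $U_\delta$ has at least $L(h,\epsilon)$ rules.

(b) If a decision tree computes $h$, then for all $\delta,\eta>0$ there is a Gaussian expansion within $\eta$ of $g_h$ on $U_\delta$. It has one rule per leaf, and its consequents are the leaf labels.

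Part (a) rests on a statement about matrices. Call a pair $\xi,\zeta\in\{1,\dots,N\}^k$ *admissible* if $\xi_i\ne\zeta_i$ for all $i$. Its *pattern* is $(\operatorname{sgn}(\xi_i-\zeta_i))_{i\le k}$.

*Theorem 2:* For all $k,M\ge1$ and $\eta>0$ there is $N$ with the following property. Let

$$F(\xi,\zeta)=\sum_{j=1}^Mu_j(\xi)v_j(\zeta),\qquad \xi,\zeta\in\{1,\dots,N\}^k, \tag{3}$$

where the $u_j$ are real, the $v_j$ are complex, and $F\ne0$ at every admissible pair. Then there exist a decision tree with at most $M$ leaves and, for each $s\in\{\pm1\}^k$, a pair with pattern $s$, such that the following holds. Whenever two patterns reach the same leaf, the arguments of $F$ at their pairs differ by at most $\eta$ modulo $2\pi$.

We add three comments.

1) Obliqueness cannot be omitted. The function $k^{-1}\sum_i\tanh(Wx_i)$ is an expansion with $2k$ rules, having firing strengths $(1\pm\tanh Wx_i)/2$ and consequents $\pm1$.

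2) Affine (first-order Takagi–Sugeno) consequents save at most a factor of two in part (a). This is shown along with its proof.

3) The *sign rank* of a sign matrix is the least rank of a real matrix with those signs. Let $h$ take the values $\pm1$. By Theorems 2 and 1(b), the matrix with entries $h\big((\operatorname{sgn}(\xi_i-\zeta_i-\frac12))_{i\le k}\big)$ has sign rank exactly $L(h,0)$ for large $N$. Upper bounds on sign rank from trees of queries appear in [10]; our contribution is the lower bound.

## III. Rule Counts for Networks and Combined Rule Bases

Consider the network with gain $W$,

$$g_W(x)=\sum_{i=1}^kc_i\tanh\big(W\ell_i(x)\big). \tag{4}$$

*Corollary 1:* Let the $\ell_i$ be oblique in $U$ and let $\epsilon\ge0$. Let $q$ be the largest number of neurons whose weights $|c_i|$ sum to at most $\epsilon$. For all sufficiently large $W$, the least number of rules in an FBF expansion within $\epsilon$ of $g_W$ on $U$ is exactly $2^{k-q}$, and a Gaussian expansion attains it. For $c_i=1/k$ and $\epsilon<1$, this number is $2^{\lceil(1-\epsilon)k\rceil}$.

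*Proof:* Put $h(s)=\sum_ic_is_i$. The identity

$$g_W=\sum_{s}h(s)e^{W\sum_is_i\ell_i}\Big/\sum_{s}e^{W\sum_is_i\ell_i} \tag{5}$$

has the form (2); it is the rule base of [3]. For the upper bound, delete the $q$ lightest neurons and apply (5) to the rest.

For the lower bound, choose $\epsilon'>\epsilon$ giving the same $q$. In a tree of error at most $\epsilon'$, the coordinates unread at a leaf satisfy $\sum|c_i|\le\epsilon'$. Each leaf therefore receives at most $2^q$ patterns, and $L(h,\epsilon')\ge2^{k-q}$. Take $\delta$ from Theorem 1(a) for $\epsilon'$. For large $W$ we have $|g_W-g_h|\le\epsilon'-\epsilon$ on $U_\delta$, so the theorem applies. Q.E.D.

Thus, for an oblique network at high gain, no method saves more rules than deleting neurons does. The next result concerns the merging of rule bases.

*Corollary 2:* Let $K_1,\dots,K_m\ge2$, $0\le\epsilon<1$, and $k=\sum_a(K_a-1)$. There are Gaussian expansions $f_1,\dots,f_m$ on $[-1,1]^{2k}$, where $f_a$ has $K_a$ rules and consequents $\pm1$, such that every FBF expansion within $\epsilon$ of $\sum_af_a$ or of $\prod_af_a$ has at least $K_1\cdots K_m$ rules.

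*Proof:* Take $\ell_i=x_i-x_{k+i}$ and divide the signs into blocks of lengths $K_a-1$. Let $t_a$ be the position of the first plus sign in block $a$, with $t_a=K_a$ if there is none. Then $h_a=(-1)^{t_a}$ is computed by a tree with $K_a$ leaves.

Consider the $\prod_aK_a$ patterns in which every block consists of minus signs followed by plus signs. Suppose two of them reach the same leaf of a tree, with $t_a<t_a'$ in some block. Position $t_a$ of that block is then unread. Flipping it in the first pattern changes both $\sum_ah_a$ and $\prod_ah_a$ by 2. Hence a tree of error below 1 for either function has at least $\prod_aK_a$ leaves.

Apply Theorem 1(a) to both functions with a tolerance $\epsilon'\in(\epsilon,1)$, and take the smaller $\delta$. By Theorem 1(b), choose $f_a$ within $(\epsilon'-\epsilon)/m$ of $g_{h_a}$ on $U_\delta$. Since $|f_a|\le1$, this changes the sum and the product by at most $\epsilon'-\epsilon$. Q.E.D.

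The orthogonal least-squares method of [1] keeps $M_s$ FBF's from a large pool, while the whole pool remains in the denominator. This freedom does not remove the exponential growth.

*Corollary 3:* Let the $\ell_i$ be oblique in $U$, let $c_i=1/k$, and let $0\le\epsilon<1$. For all sufficiently large $W$, every FBF expansion within $\epsilon$ of $g_W$ has at least $2^{(1-\epsilon)k/2}-1$ nonzero consequents, however many rules it has in total.

Its proof follows that of Theorem 1 in the Appendix.

## IV. Networks with Unit Weights

The gain required in Section III comes from repeated use of Ramsey's theorem and is enormous. A different argument applies to small weights.

*Theorem 3:* For every $0\le\epsilon<1$ there are $c>0$ and $k_0$ with the following property. Let $k\ge k_0$, $r\ge k^6$, and

$$g(x)=\frac1k\sum_{i=1}^k\tanh(x_{i1}+\cdots+x_{ir}),\qquad x\in[-1,1]^{k\times r}. \tag{6}$$

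Every FBF expansion that is within $\epsilon$ of $g$ and has $|\theta_j|\le2^k$ for all $j$ contains at least $2^{ck}$ rules.

By (5), $2^k$ rules with consequents in $[-1,1]$ represent (6) exactly. The hypothesis includes every system whose consequents lie in the output range $[-1,1]$. The next simple fact shows that one cannot dispense with both the high gain and the bound on consequents.

*Proposition:* In (4), suppose that $|\ell_i|\le1$ on $U$, $\sum_i|c_i|\le1$, and $W\ge1$. For $0<\epsilon<1$, some Gaussian expansion with at most $CkW/\epsilon$ rules is within $\epsilon$ of $g_W$, where $C$ is an absolute constant.

*Proof:* The function $\tanh(W\ln t)$ has Lipschitz constant at most $eW$ on $[1/e,e]$. By Jackson's theorem [11], a polynomial of degree $O(W/\epsilon)$ approximates it within $\epsilon/2$. Substituting $t=e^{\ell_i}$ gives a sum $\sum_jb_je^{\lambda_j}$ of $O(kW/\epsilon)$ terms within $\epsilon/2$ of $g_W$. As $\eta\to0$, this sum is the uniform limit of

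$$\sum_j(b_j/\eta)\,\eta e^{\lambda_j}\Big/\Big(1+\sum_j\eta e^{\lambda_j}\Big),$$

which has the form (2). Q.E.D.

For $r=k^6$ and fixed $\epsilon>0$, polynomially many rules can therefore approximate (6). By Theorem 3, when $k$ is large they must include a consequent exceeding $2^k$ in magnitude, although the output lies in $[-1,1]$.

## V. Conclusions

For product inference with arbitrary membership functions, we have shown that 1) close to an intersection of oblique hyperplanes, a fuzzy system needs as many rules as a decision tree needs leaves; 2) the multiplication of rule counts in [1] is exactly optimal in the worst case; and 3) an exponential bound persists for a network with unit weights unless the consequents are exponentially large. The sigmoidal shape of individual FBF's therefore does not give fuzzy systems the economy of sigmoidal networks. Mean-square error, minimum inference, and the least gain for which Corollary 1 holds are not settled here.

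## Appendix

We use the following two published results.

*Product Ramsey Theorem [12]:* Given $k,p,m$ and a finite number of colors, there is $N$ with this property. If $|T_i|\ge N$ and all tuples $(S_1,\dots,S_k)$ of $p$-element sets $S_i\subset T_i$ are colored, then there are $m$-element sets $T_i'\subset T_i$ all of whose tuples have the same color. The case $k=1$ is Ramsey's theorem.

*Bounded Differences Inequality [13]:* Let $Y$ be a function of $m$ independent variables that changes by at most $b$ when one variable changes. Then $\Pr(Y\le EY-t)\le\exp(-2t^2/(mb^2))$ for $t\ge0$.

### A. Separating the Terms

Lemma 1 is a form of Pór's universality theorem for vector sequences [14]; see also [15]. We include a proof.

*Lemma 1:* Given $M,m$, every map $u$ from a sufficiently large finite set of integers to $R^M$ can be written, on some $m$-element subset $T$, as

$$u(t)=\sum_{a=1}^M\phi_a(t)e_a.$$

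Here $e_a\in R^M$, $\phi_a>0$, and $\phi_{a+1}/\phi_a$ at least doubles from each point of $T$ to the next. The required size depends only on $M,m$.

*Proof:* By Ramsey's theorem, we may assume for each $d\le M+1$ that either every $d$ indices give independent vectors or none do. Let $d\ge0$ be the largest number for which they do. The vectors span a $d$-dimensional space, which we identify with $R^d$. It suffices to find $d$ terms, since we can append terms with $e_a=0$ and $\phi_a(t)=2^t\phi_{a-1}(t)$, where $\phi_0=1$. In particular, we may assume $d\ge1$.

Write $[t_1,\dots,t_d]=\det(u(t_1),\dots,u(t_d))$. By Ramsey's theorem and a choice of orientation, we may assume that this is positive for all increasing tuples.

Fix $1\le a<d$. Write an increasing $(d+2)$-tuple as $(A,p,t,t',q,B)$, where $A$ has $a-1$ entries, and set $\langle y,y'\rangle=[A,y,y',B]$. This is a determinant in a two-dimensional quotient space, so the Plücker identity gives

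$$\chi(p,t,t',q):=\frac{\langle p,t'\rangle\langle t,q\rangle}{\langle p,t\rangle\langle t',q\rangle}=1+\frac{\langle p,q\rangle\langle t,t'\rangle}{\langle p,t\rangle\langle t',q\rangle}>1. \tag{A1}$$

For five increasing indices between $A$ and $B$, denoted $1,\dots,5$, it follows that

$$\big(\chi(1,2,3,4)-1\big)\big(\chi(2,3,4,5)-1\big)=\chi(1,2,4,5)>1.$$

Thus $\chi<2$ cannot hold for all tuples from a set of $d+3$ indices. By Ramsey's theorem, we may assume that $\chi\ge2$ for all tuples and all $a$.

Let $p_1<\dots<p_{d-1}$ be the first remaining indices, let $q_1<\dots<q_{d-1}$ be the last, and take $T$ between them. Define

$$\phi_a(t)=[p_1,\dots,p_{a-1},t,q_a,\dots,q_{d-1}],\qquad 1\le a\le d.$$

These functions are positive on $T$. By (A1), $\phi_{a+1}/\phi_a$ grows by the factor $\chi(p_a,t,t',q_a)\ge2$ from $t$ to $t'>t$.

Each $\phi_a(t)$ is a linear functional of $u(t)$. The values of these functionals at $u(p_1),\dots,u(p_{d-1}),u(t)$ form a triangular matrix with positive diagonal. They are therefore a basis of the dual space, and we take $e_1,\dots,e_d$ to be the dual basis. Q.E.D.

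A *grid of side $m$* is a product of $m$-element sets of integers. A family of positive functions on a grid is *separated* if, for any two members, one of their two ratios at least doubles at every step in some fixed coordinate direction. Separation passes to subgrids.

*Lemma 2:* Given $k,M,m$, every map $u$ from a $k$-dimensional grid of sufficiently large side to $R^M$ can be written as $u=\sum_a\phi_ae_a$ on a subgrid of side $m$. Here the $e_a$ are constant vectors and the $\phi_a$ form a separated family of $M^k$ functions.

*Proof:* Lemma 1 is the case $k=1$. For $k>1$, write $\xi=(\xi_1,\xi')$. Restrict $\xi'$ to a fixed grid large enough for $M$ successive applications of the case $k-1$. Apply Lemma 1 for each $\xi'$ in turn, shrinking the range of $\xi_1$ each time. This gives

$$u(\xi)=\sum_{a=1}^M\phi_a(\xi_1,\xi')e_a(\xi').$$

By induction, on a common subgrid we have $e_a(\xi')=\sum_b\phi_{ab}(\xi')e_{ab}$ for every $a$. Two products $\phi_a\phi_{ab}$ with different $a$ are separated in the first direction. Two with the same $a$ are separated by the induction hypothesis. Q.E.D.

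### B. Proof of Theorem 2

Put $D=M^k$. Choose $R\ge4D$ with $\arcsin(D/R)\le\eta/3$, and choose $m\ge7$ with $m>D^2(1+2\log_2R)$. We pass to subgrids several times, always using the same subgrid for $\xi$ and $\zeta$. All required sizes depend only on $k,M,\eta$.

*Step 1: A homogeneous grid.* Apply Lemma 2 to $u=(u_1,\dots,u_M)$. On a large subgrid,

$$F(\xi,\zeta)=\sum_{a=1}^D\phi_a(\xi)\gamma_a(\zeta),$$

with the $\phi_a$ separated. By the product Ramsey theorem with $p=1$, we may assume that the nonzero values of each $\gamma_a$ have arguments in one arc of length $\eta/3$.

At an admissible pair, rank the indices $a$ by $\phi_a(\xi)|\gamma_a(\zeta)|$, breaking ties by a fixed order. Record this ranking, and record whether the largest term exceeds $R$ times each other term.

A choice of two points on every axis determines one admissible pair for each pattern. Color that choice by the resulting list of $2^k$ records. The product Ramsey theorem with $p=2$ gives a subgrid of side $m+2$ on which the record depends only on the pattern.

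Relabel each axis increasingly as $0,\dots,m+1$, and put $X=\{1,\dots,m\}^k$. Call the top index $a(s)$ for pattern $s$ its *winner*. Define $\zeta^s_i=0$ if $s_i=1$, and $\zeta_i^s=m+1$ otherwise. Then $(\xi,\zeta^s)$ has pattern $s$ for every $\xi\in X$.

*Step 2: The winner dominates.* We first prove the following.

(∗) If $b_a\ge0$ are not all zero, then at some $\xi\in X$ one of the numbers $b_a\phi_a(\xi)$ exceeds $R$ times each of the others.

Consider two nonzero terms. On a line in their separating direction, their ratio lies in $[1/R,R]$ at no more than $1+2\log_2R$ points. There are fewer than $D^2$ pairs of terms, so by the choice of $m$ these exceptional points do not cover $X$. This proves (∗).

Apply (∗) with $b_a=|\gamma_a(\zeta^s)|$; these are not all zero because $F\ne0$. By homogeneity, the winner dominates at every pair with pattern $s$. Hence

$$F(\xi,\zeta)=\phi_{a(s)}(\xi)\gamma_{a(s)}(\zeta)\big(1+\omega(\xi,\zeta)\big),\qquad|\omega|\le D/R\le1/4. \tag{A2}$$

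In particular, the arguments of $F$ at two pairs with the same winner differ by at most $\eta$.

*Step 3: There are at most $M$ winners.* Choose one pattern $s$ for each winner. The functions $F(\cdot,\zeta^s)$ on $X$ lie in the complex span of $u_1,\dots,u_M$, so it suffices to prove that they are independent.

Take a nontrivial combination with coefficients $d_s$, and apply (∗) to the numbers $|d_s\gamma_{a(s)}(\zeta^s)|$. At the resulting point $\xi$, let $\tau>0$ be the largest of the quantities $|d_s\gamma_{a(s)}(\zeta^s)|\phi_{a(s)}(\xi)$. By (A2), the combination has modulus at least

$$\tfrac34\tau-\tfrac54D\tau/R>0.$$

*Step 4: Each comparison depends on at most one sign.* Suppose that the statement "$a$ ranks above $b$" is not constant over patterns. Then it is true at some $s$ and false at some $s'$ differing from $s$ in only one coordinate $i$. Exchanging $a,b$ and $s,s'$ if necessary, assume $s_i=1$.

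Put $\rho=\phi_a/\phi_b$. For fixed $\zeta$, the truth of the statement is a nondecreasing function of $\rho(\xi)$.

Let $\xi,\xi'\in X$ satisfy $\xi_i=\xi_i'+2$. Take $\zeta_i=\xi'_i+1$, and let the other coordinates of $\zeta$ agree with $\zeta^s$. The pairs $(\xi,\zeta)$ and $(\xi',\zeta)$ have patterns $s$ and $s'$. Therefore $\rho(\xi)>\rho(\xi')$, whatever the other coordinates of $\xi$ and $\xi'$ may be.

Now let $t,t'$ be any patterns with $t_i=t_i'$. With $\zeta=(4,\dots,4)$, realize them by $\xi,\xi'\in X$ such that $(\xi_i,\xi_i')$ is $(7,5)$ or $(3,1)$. Then $\rho(\xi)>\rho(\xi')$, so truth at $t'$ implies truth at $t$. Exchanging $t$ and $t'$ shows that the comparison depends only on sign $i$.

*Step 5: Constructing the tree.* The comparison of two winners is not constant, since each wins somewhere. Label the edge between them by the coordinate on which their comparison depends. No triangle has three different labels, because three independent signs could be set to produce a cyclic ranking.

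We recall the argument for a standard property of such colorings [16]: if there are at least two vertices, then one label connects all of them. Let $S$ be a largest set connected by a single label $i$, and suppose $w\notin S$. No edge from $w$ to $S$ has label $i$. For each edge $ab$ of label $i$ in $S$, the edges $wa$ and $wb$ must therefore have the same label. Thus all edges from $w$ to $S$ have one label, contradicting maximality.

Every winner consequently meets an edge of label $i$, and so can win for only one value of $s_i$. Reading $s_i$ splits the winners into two disjoint groups. Repeat this within each resulting subcube. Two winners in a subcube have a nonconstant comparison there, so no coordinate is read twice.

The final tree has exactly one leaf for each winner. Steps 2 and 3 complete the proof. Q.E.D.

### C. Proofs of Theorem 1 and Corollary 3

*Proof of Theorem 1(a):* We may assume $L=L(h,\epsilon)\ge2$. Put $H=\max|h|+\epsilon$. Since $h$ takes finitely many values, we can choose $0<\eta<1$ so that no difference of two values lies in $(2\epsilon,\,2\epsilon+(1+H^2)\eta]$. Take $N$ from Theorem 2 with $M=L-1$.

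Let $x^0$ be an interior common zero of the $\ell_i$, and let $A,B$ be the two nonsingular blocks of the weight matrix. Form $x(\xi,\zeta)$ from $x^0$ by adding $\delta A^{-1}\xi$ to the coordinates of the first block and $-\delta B^{-1}\zeta$ to those of the second. Then

$$\ell_i\big(x(\xi,\zeta)\big)=\delta(\xi_i-\zeta_i). \tag{A3}$$

Choose $\delta$ so small that all these points lie in $U$. Admissible pairs then give points of $U_\delta$.

Suppose that an expansion with fewer than $L$ rules has error at most $\epsilon$ on $U_\delta$. At the points above, each firing strength factors as $u_j(\xi)w_j(\zeta)$. Hence

$$F=Q+\sqrt{-1}\,P=\sum_ju_j(\xi)\,(1+\sqrt{-1}\,\theta_j)\,w_j(\zeta)$$

has the form (3), after adding zero terms if needed. At admissible pairs, $F\ne0$, $\arg F=\arctan f$, and $|f|\le H$.

Theorem 2 gives a tree with fewer than $L$ leaves such that, within each leaf,

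$$|h(s)-h(s')|\le2\epsilon+(1+H^2)\eta.$$

By the choice of $\eta$, these differences are at most $2\epsilon$. Label each leaf by the midpoint of its range of values. The tree then has error at most $\epsilon$, contradicting the definition of $L$.

An affine consequent restricts to a function of the form $p_j(\xi)+q_j(\zeta)$. Each rule then contributes at most two terms to (3), which proves comment 2 of Section II.

*Proof of Theorem 1(b):* Let $|\ell_i|\le C$ on $U$, and take $\Lambda>\max(1,kC/\delta)$. To a leaf reached by reading $i_1,\dots,i_p$ with answers $\sigma_1,\dots,\sigma_p$, assign the affine function

$$\lambda=\sum_{d=1}^p\Lambda^{k-d+1}\sigma_d\ell_{i_d}.$$

Fix $x\in U_\delta$, and compare the leaf reached by its signs with a leaf whose path first differs at depth $d$. The value of $\lambda$ at the first leaf is larger by at least $2\Lambda^{k-d}(\delta\Lambda-kC)$. Thus (2), with the leaf labels as consequents, tends uniformly to $g_h$ on $U_\delta$ as $\Lambda\to\infty$. Q.E.D.

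*Proof of Corollary 3:* Let $M$ be the largest integer less than $2^{(1-\epsilon)k/2}$. Take $N$ from Theorem 2 with $\eta=1$, and use the points (A3). For large $W$, every approximant has $P>0$ at pairs with $\sum_is_i>\epsilon k$, and $P<0$ at pairs with $\sum_is_i<-\epsilon k$.

Suppose that fewer than $M$ consequents are nonzero. Add a small positive constant to $P$ that removes its zeros on the grid and preserves its other signs. The result has the form (3). We obtain a tree with at most $M$ leaves, none of which receives patterns of both kinds.

A leaf with $u$ unread signs receives a pattern with sum at least $2u-k$ and a pattern with sum at most $k-2u$. Hence $u\le(1+\epsilon)k/2$ at every leaf. The tree therefore has at least $2^{(1-\epsilon)k/2}>M$ leaves, a contradiction. Q.E.D.

### D. Three Lemmas for Theorem 3

Lemma 3 uses the variational construction of cells of prescribed mass from [17]. It plays the role that large rectangles play for linear decision lists in [18]. Lemma 4 is related to the convex Sauer–Shelah lemma of Szarek and Talagrand [19].

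*Lemma 3:* Let $\Omega$ be finite, and let $\pi_l(X)=\prod_{t=1}^r\pi_{lt}(X_t)$ on $\Omega^r$ for $l\le M$, with all factors positive. There are an index $j$, sets $A_t\subset\Omega$ with $|A_t|\ge|\Omega|/M$, and functions $\rho_{lt}:A_t\to(0,1]$ such that

$$\pi_l(X)/\pi_j(X)=\prod_t\rho_{lt}(X_t)\quad\text{on }A_1\times\dots\times A_r,\text{ for all }l.$$

*Proof:* Fix $t$, let $v$ be uniform on $\Omega$, and consider

$$\Psi(b)=E\max_l\big(\ln\pi_{lt}(v)+b_l\big)-\frac1M\sum_lb_l.$$

Adding the same constant to every $b_l$ leaves $\Psi$ unchanged, and $\Psi\to\infty$ as $|b|\to\infty$ with $\sum_lb_l=0$. So $\Psi$ has a minimizer $(b_{lt})_l$.

Let $A_{lt}$ be the set on which $l$ attains the maximum, including ties. The right derivative of $\Psi$ in $b_l$ is $|A_{lt}|/|\Omega|-1/M$, and it must be nonnegative.

Now write $\pi_l=\kappa_l\prod_te^{b_{lt}}\pi_{lt}$. Choose $j$ maximizing $\kappa_l$, and set $A_t=A_{jt}$. Take $\rho_{lt}=e^{b_{lt}}\pi_{lt}/(e^{b_{jt}}\pi_{jt})$, with the additional factor $\kappa_l/\kappa_j\le1$ when $t=1$. Q.E.D.

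Below, $\Pi_I$ is the projection onto the coordinates in $I$, and $e_i$ is a coordinate vector. *Relative volume* means volume divided by that of the cube $[-1,1]^d$ of the same dimension.

*Lemma 4:* For $0<\beta<1$ there is $0<c<1$ such that the following holds for large $k$. If $K\subset[-1,1]^k$ is compact and convex with relative volume at least $2^{-2ck}$, then there is $I$ with $|I|\ge(1-\beta)k$ and $\pm e_i/2\in\Pi_IK$ for every $i\in I$.

*Proof:* Choose $0<\alpha\le\beta/2$ with binary entropy at most $\beta/4$, and put $c=\alpha^2/16$. Let $v$ be uniform in the cube, and let $\Delta(v)$ be the least number of coordinates that must be changed to reach $K$. By the bounded differences inequality,

$$2^{-2ck}\le\Pr(\Delta=0)\le\exp\big(-2(E\Delta)^2/k\big).$$

Thus $E\Delta\le\alpha k/4$, and $\Delta(v)+\Delta(-v)\le\alpha k$ with probability at least $1/2$.

On this event, $\pm\Pi_Jv\in\Pi_JK$ for some $J$ omitting at most $\alpha k$ coordinates. There are at most $2^{\beta k/4}$ such sets. For one of them, and $k\ge4/\beta$, the symmetric convex set $K'=\Pi_JK\cap(-\Pi_JK)$ has relative volume at least $2^{-\beta k/2}$.

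Choose $I\subset J$ maximizing the ordinary $|I|$-dimensional volume of $\Pi_IK'$, taken to be 1 when $I$ is empty. Then

$$2^{|I|}\ge\operatorname{vol}(\Pi_IK')\ge\operatorname{vol}(K')\ge2^{|J|-\beta k/2},$$

so $|I|\ge(1-\beta)k$.

Deleting a coordinate $i$ from $I$ does not increase the volume. By Fubini's theorem, $\Pi_IK'$ therefore has a chord of length at least 1 in direction $e_i$. Symmetry and convexity give $\pm e_i/2\in\Pi_IK'\subset\Pi_IK$. Q.E.D.

*Lemma 5:* Let $D\ge1$ be an integer, $0<p<1$, and $\gamma=p/(4D)$. There is a random variable $Z\in[-\frac12,\frac12]$ with $\Pr(Z\ne\gamma)\le p$ whose odd moments up to order $D$ vanish.

*Proof:* Let $\psi$ be an odd polynomial of degree at most $D$, and let $\|\psi\|$ be its uniform norm on $[-\frac12,\frac12]$. Bernstein's inequality $|\psi'(t)|\le D\|\psi\|/\sqrt{1/4-t^2}$ [11] gives $|\psi(\gamma)|\le p\|\psi\|$.

By the Hahn–Banach theorem, a signed measure $\nu$ on this interval, of total variation at most $p$, satisfies $\int\psi\,d\nu=-\psi(\gamma)$ for all such $\psi$. Replace its negative part by the reflection of that part about zero, taken with positive sign. This preserves the integrals of odd functions. Normalizing the sum of this measure and the unit mass at $\gamma$ gives the law of $Z$. Q.E.D.

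### E. Proof of Theorem 3

We construct two input distributions that $g$ distinguishes but a suitably scaled numerator does not. The amplification by independent copies follows the gap-majority idea of Bouland *et al.* [20].

Put $\beta=(1-\epsilon)/7$, take $c$ from Lemma 4, and let $k$ be large. Suppose that an expansion satisfying the hypotheses has $M<2^{ck}$ rules.

*Step 1: A dominant rule.* Divide $[-1,1]^k$ into $(2kM)^k$ equal subcubes, and let $\Omega$ be the set of their centers. Restrict each of the $r$ columns of $x$ to $\Omega$. On this finite set, adding a small constant to every membership function makes all of them positive and keeps the error at most $\epsilon+\beta$.

Apply Lemma 3. On $\prod_tA_t$, put

$$G=P/\pi_j=\sum_l\theta_l\prod_t\rho_{lt}.$$

Then $|G|\le\sum_l|\theta_l|\le4^k$. Also $G=f\,Q/\pi_j$ with $Q/\pi_j\ge1$, so $G$ has the sign of $f$ and $|G|\ge|f|$.

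*Step 2: Steering the row sums.* Let $K_t$ be the convex hull of $A_t$. The subcubes centered in $A_t$ have relative volume at least $1/M$. They are contained in the Minkowski sum of $K_t$ and $k$ centered coordinate segments of length $1/(kM)$. Each segment adds at most $1/(2kM)$ to the relative volume, so $K_t$ has relative volume at least $1/(2M)\ge2^{-2ck}$.

By the Brunn–Minkowski inequality, the same bound holds for $K=(K_1+\dots+K_r)/r$. Take $I$ from Lemma 4. For each $i\in I$ and each sign, there are then distributions $\nu_{it}^\pm$ on $A_t$ whose means, averaged over $t$, project to $\pm e_i/2$.

For $z\in[-1,1]^I$, draw the columns independently, using for column $t$ the distribution

$$\frac1{|I|}\sum_{i\in I}\Big(\frac{1+z_i}2\,\nu_{it}^++\frac{1-z_i}2\,\nu_{it}^-\Big).$$

The sum of row $i\in I$ has mean $rz_i/(2|I|)$. Let $\Phi(z)$ be the expectation of $G$.

*Step 3: The two expectations are close.* By independence,

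$$\Phi(z)=\sum_l\theta_l\prod_tE\rho_{lt}.$$

Fix all coordinates except $z_i$. Each factor has the form $a+bz_i$ with $a\pm b\in[0,1]$, so $|a|+|b|\le1$. Thus $\Phi$ is a polynomial in $z_i$ whose coefficients have absolute sum at most $4^k$.

Let $Z=(Z_i)_{i\in I}$ consist of independent variables from Lemma 5, with $D=3k$ and $p=16^{-1/\beta}$. Replacing one $Z_i$ by $-Z_i$ affects only the moments above order $3k$, and so changes $E\Phi$ by at most $4^k2^{-3k}$. Replacing the coordinates one at a time gives

$$|E\Phi(Z)-E\Phi(-Z)|\le k2^{-k}. \tag{A4}$$

*Step 4: The two expectations are far apart.* The probability that more than $\beta k$ of the $Z_i$ differ from $\gamma=p/(12k)$ is at most $2^kp^{\beta k}=8^{-k}$.

Given $Z$, a row with $Z_i=\gamma$ has a sum of mean at least $m_0=rp/(24k^2)$. By the bounded differences inequality, this sum is below $m_0/2$ with probability at most

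$$\exp\big(-m_0^2/(8r)\big)\le\exp(-p^2k^2/4608).$$

For large $k$, this is at most $8^{-k}/k$, and $\tanh(m_0/2)\ge1-\beta$.

Hence, with probability at least $1-2\cdot8^{-k}$, at least $(1-2\beta)k$ neurons output at least $1-\beta$. On this event $g\ge1-5\beta$, so $G\ge f\ge1-6\beta-\epsilon=\beta$.

Since $|G|\le4^k$, it follows that $E\Phi(Z)\ge\beta/2$ for large $k$. The same argument with signs reversed gives $E\Phi(-Z)\le-\beta/2$. For large $k$ this contradicts (A4). Q.E.D.
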